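\documentclass[a4paper,11pt]{article}
\usepackage{indentfirst,amsmath,amsthm,amssymb}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}

\newcommand{\tr}{^{\mathsf{T}}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cI}{\mathcal{I}}
\def\Expect{\mathbb{E}}
\def\Prob{\mathbb{P}}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Cov}{Cov}

\begin{document}
\title{Variability of Flows at an Overloaded Multi-class\\ FIFO Station: A Sharp Factor of Three}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Moka, Nazarathy and Scheinhardt showed that flows in fluid-stable multi-class queueing networks have a diffusion limit and finite asymptotic variance, and suggested that this extends to overloaded nodes. We determine how far it extends for a single overloaded FIFO station with Bernoulli feedback and renewal primitives having $3+\varepsilon$ moments. Let $R$ be the ratio of the largest mean service time to the smallest. If $R\le 3$, the flows have a Gaussian limit and finite asymptotic variance, for any number of classes, routing matrix and degree of overload. If $R>3$, their variance is $O(t^{2(R-1)/(R+1)})$, and every smaller exponent above $1$ is attained by a two-class station with Poisson input. The threshold comes from a sharp inequality of Enestr\"om--Kakeya type. With two stations no such margin exists: for every $R>1$ we give an overloaded Markovian FIFO network whose flows have no diffusion limit around any deterministic rates.
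\end{abstract}

\section{Introduction}
\label{sec:intro}

Decomposition methods for queueing networks describe each internal stream of jobs by a rate and a measure of variability. Let $D_{i,j}(t)$ count the jobs that move from class $i$ to class $j$ during $[0,t]$. The natural long-run measure of variability of this \emph{flow} is
\begin{equation}
\label{eq:sigma}
\sigma^2_{i\to j}:=\lim_{t\to\infty}\frac{\Var\big(D_{i,j}(t)\big)}{t}.
\end{equation}
Moka, Nazarathy and Scheinhardt \cite{MNS} compute these limits for multi-class networks with a stable fluid model, and identify them with the parameters of a functional central limit theorem (FCLT). Outputs and flows at or near critical load are studied in \cite{AMNW}, \cite{NP} and \cite{WY}.

The concluding section of \cite{MNS} regards critical load as the hard case. It asserts, without proof, that overloaded nodes can be accommodated by letting their service processes act as further exogenous input. For single-class networks this agrees with the classical picture of \cite{GM} and \cite{CM}. At a multi-class station, however, permanent activity of the server only fixes the total work that is completed. The division of that work among the classes depends on the order of the jobs in a line whose length is proportional to $t$. With feedback, that order depends on the whole history.

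We show that this dependence can make \eqref{eq:sigma} infinite. For instance, let jobs arrive at a FIFO server as a Poisson process of rate $1$. Each job receives one unit of service, returns to the end of the line, receives six more units, and leaves. The number of departures by time $t$ is asymptotic to $t/9$, and its variance is of order $t^{\log 4/\log 3}\approx t^{1.26}$.

Our main contribution is to find how unequal the mean service times must be for this to happen, and how large the effect can be. The answer depends only on the ratio $R$ of the largest mean to the smallest. For a single FIFO station, the flows satisfy an FCLT and \eqref{eq:sigma} is finite whenever $R\le3$. For $R>3$, the supremum of the possible growth exponents of the variance is exactly
\[
2\,\frac{R-1}{R+1}.
\]
This is Theorem~\ref{thm:main}. The upper bound covers any number of classes, while two classes suffice to approach it. Theorem~\ref{thm:two} shows that the restriction to one station is essential: with two stations the FCLT can fail for every $R>1$.

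The mechanism is familiar from branching processes. Under Poisson input, the successive generations of jobs in the line form a multi-type Galton--Watson process for as long as the server is busy. Kesten and Stigum \cite{KS} showed that the fluctuations of such a process change character when the modulus of the second eigenvalue of the mean matrix passes the square root of the first. See \cite{J04} and \cite{J18} for urns and Crump--Mode--Jagers processes, and \cite{Ada} for the same exponent in the discrepancy of substitution sequences. Remerova, Foss and Zwart \cite{RFZ} use supercritical branching processes to obtain the fluid limit of an overloaded polling system. The \emph{form} of our spectral criterion is therefore the expected one. We prove it directly, since we need deterministic observation times, moment bounds and, for the upper bounds, renewal input.

The new ingredient is the sharp bound on the second eigenvalue in terms of $R$. The eigenvalues in question solve an Euler--Lotka equation. Convergence rates and eigenvalue regions for such equations have been obtained from the projective metric \cite{GKR}, from matrix analysis \cite{Kir} and from hazard rates \cite{BL}. The classical Enestr\"om--Kakeya argument, which is our starting point, covers $R\le2$. We know of no earlier result that gives the threshold $3$ or the exponent above. The two-station example uses the crossing routes of Rybko and Stolyar \cite{RS}, with repeated FIFO visits as in Bramson \cite{Bra}. It is related in spirit to the critically loaded FIFO networks without a Brownian model of Dai and Wang \cite{DW}.

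Section~\ref{sec:model} gives the model and states the results. Section~\ref{sec:eig} bounds the second eigenvalue. Section~\ref{sec:back} proves the variance upper bounds and the FCLT, and Section~\ref{sec:lower} proves the lower bounds. Section~\ref{sec:two} treats two stations. A numerical example is in Section~\ref{sec:example}, and Section~\ref{sec:conc} concludes.

\section{Model and Main Results}
\label{sec:model}

One server attends to classes $1,\ldots,K$, and the system starts empty. All jobs wait in a single FIFO line, with ties broken by a fixed rule. A job that is fed back joins the end of the line. The server idles only when the station is empty.

We use the primitive processes of \cite{MNS}. The exogenous class $k$ arrivals are counted by $E_k(t)$. The number of class $k$ services completed in $t$ units of work on that class is $S_k(t)$. Of the first $n$ jobs served in class $i$, exactly $\Phi_{i,j}(n)$ are sent to class $j$, where $j=0$ means leaving. Let $T_k(t)$ be the time spent on class $k$ during $[0,t]$, and let $\cI(t)=t-\sum_kT_k(t)$ be the idle time. The service completions, flows and total arrivals are
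\[
D_k(t)=S_k\big(T_k(t)\big),\qquad
D_{i,j}(t)=\Phi_{i,j}\big(D_i(t)\big),\qquad
A_k(t)=E_k(t)+\sum_{i=1}^KD_{i,k}(t).
\]
The exit processes $D_{i,0}$ count as flows. Here $D$ denotes the column vector $(D_1,\ldots,D_K)\tr$, and similarly for $A$ and $E$.

\subsection*{Probabilistic Assumptions}

\begin{enumerate}
\item[(A1)] The inter-arrival times of the classes with exogenous input, the service times and the routing decisions form mutually independent i.i.d.\ sequences. Inter-arrival and service times are strictly positive.
\item[(A2)] Inter-arrival and service times have finite moments of some order $p>3$.
\end{enumerate}
Let $\alpha\ne0$ be the vector of exogenous arrival rates and $m$ the vector of mean service times. Let $p_{i,j}$ be the routing probabilities and $P=(p_{i,j})_{i,j=1}^K$. Put
\[
R:=\frac{\max_km_k}{\min_km_k}.
\]

\subsection*{Structural Assumptions}

\begin{enumerate}
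\item[(A3)] The spectral radius of $P$ is below $1$, and each class can be reached from a class with exogenous input.
\item[(A4)] The station is overloaded: $\rho:=m\tr(I-P\tr)^{-1}\alpha>1$.
\end{enumerate}
The central object is the matrix
\[
M:=P\tr+\alpha\,m\tr .
\]
Its $k$th column accounts for the jobs that join the line during, or at the end of, a class $k$ service. By (A3), $M$ is irreducible. It has a positive diagonal entry, so it is primitive. Let $\kappa$ be its Perron root and let $d$ be the positive vector with
\[
Md=\kappa d,\qquad m\tr d=1.
\]
For $|z|\ge1$ we have $\det(zI-M)=\det(zI-P\tr)\big(1-m\tr(zI-P\tr)^{-1}\alpha\big)$. Such a $z$ is therefore an eigenvalue of $M$ if and only if
\begin{equation}
\label{eq:lotka}
\sum_{n\ge1}a_nz^{-n}=1,\qquad\text{where}\quad a_n:=m\tr(P\tr)^{n-1}\alpha .
\end{equation}
Since $\sum_na_n=\rho>1$, we get $\kappa>1$. Define
\[
r:=\max\big(\{1\}\cup\{|z|: z\ne\kappa\text{ is an eigenvalue of }M\}\big),
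\qquad
H:=\frac{\log r}{\log\kappa}\in[0,1).
\]

\subsection*{Scaling Limits}

The diffusion-scaled flows are
\[
\widehat D^n_{i,j}(t):=\frac{D_{i,j}(nt)-p_{i,j}d_i\,nt}{\sqrt n}.
\]
Weak convergence and tightness of processes refer to the Skorohod $J_1$ topology on $[0,\infty)$. By Donsker's theorem, the centred and scaled primitives converge to independent driftless Brownian motions $\widehat E_k$, $\widehat S_k$ and $\widehat\Phi_{i,\cdot}$, possibly degenerate. Set
\begin{equation}
\label{eq:WUhat}
\widehat W(t):=-\sum_km_k\widehat S_k(m_kd_kt),\qquad
\widehat U_k(t):=\widehat E_k(t)+\sum_i\widehat\Phi_{i,k}(d_it)+\alpha_k\widehat W(t).
\end{equation}
Finally, put $\Pi:=I-d\,m\tr$ and $L:=\Pi M$. We write $f\asymp g$ if $f/g$ stays between two positive constants.

\subsection*{Main Results}

\begin{theorem}
\label{thm:main}
Consider a single FIFO station satisfying (A1)--(A4). Then $D_{i,j}(t)/t\to p_{i,j}d_i$ almost surely, and the following hold.

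\medskip
(i) We have
\begin{equation}
\label{eq:rbound}
r\le\frac{R\kappa+1}{R+\kappa}.
\end{equation}
Consequently $H=0$ if $R=1$, and $H<(R-1)/(R+1)$ if $R>1$.

\medskip
(ii) For every $\gamma>\max(H,1/2)$, each flow has variance $O(t^{2\gamma})$. If $H<1/2$, and in particular if $R\le3$, the processes $\widehat D^n_{i,j}$ converge jointly to the continuous centred Gaussian processes $\widehat D_{i,j}(t)=p_{i,j}\widehat D_i(t)+\widehat\Phi_{i,j}(d_it)$, where
\begin{equation}
\label{eq:limit}
\widehat D(t)=\sum_{j\ge0}L^j\,\Pi\,\widehat U(\kappa^{-j-1}t)-d\,\widehat W(t).
\end{equation}
In that case also
\[
\lim_{t\to\infty}\frac{\Cov\big(D_{i_1,j_1}(t),D_{i_2,j_2}(t)\big)}{t}
=\Cov\big(\widehat D_{i_1,j_1}(1),\widehat D_{i_2,j_2}(1)\big).
\]

\medskip
(iii) Suppose that $H>1/2$ and that the exogenous arrivals are Poisson. Then there is $c>0$ such that, for all large $t$,
\[
\inf_{w\in\mathbb R^K}\Prob\big(|D(t)-w|\ge c\,t^H\big)\ge c
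\qquad\text{and}\qquad
\sum_{i,j}\Var\big(D_{i,j}(t)\big)\ge c\,t^{2H}.
\]

\medskip
(iv) Let $R>3$ and $1/2<H_0<(R-1)/(R+1)$. There is an overloaded two-class station with Poisson input and $m=(1,R)\tr$ in which every flow with $p_{i,j}>0$ satisfies
\[
\Var\big(D_{i,j}(t)\big)\asymp t^{2H_0}\qquad\text{for large }t.
\]
The service laws are arbitrary, subject to (A1), (A2) and these means. If $R$ may be chosen freely, such a station exists for every prescribed load $\rho>1$ and every $H_0\in(1/2,1)$.
\end{theorem}

For the second result, fix $R>1$ and an integer $N>(R+1)/(R-1)$. Two FIFO stations, initially empty, are fed by two independent Poisson streams of the same rate $\alpha$. A job of stream $1$ makes $N$ consecutive visits to station $1$, each with mean service time $1$. It then makes $N$ consecutive visits to station $2$, each with mean $R$, and leaves. Stream $2$ does the same with the stations interchanged. Service times are independent and exponential. Each station has service ratio $R$ and nominal load $\rho=\alpha N(1+R)$. Routing is deterministic, so the nonzero flows are the components of the vector $D$ of service completions of the $4N$ classes.

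\begin{theorem}
\label{thm:two}
For this network there is $\rho_0>1$ with the following property. If $1<\rho<\rho_0$, there is no deterministic vector $d$ for which the processes $n^{-1/2}\big(D(nt)-d\,nt\big)$, $n\ge1$, are tight.
\end{theorem}

Part (i) of Theorem~\ref{thm:main} is proved in Section~\ref{sec:eig}, the strong law and (ii) in Section~\ref{sec:back}, and (iii) and (iv) in Section~\ref{sec:lower}.

\section{The Second Eigenvalue}
\label{sec:eig}

The coefficients in \eqref{eq:lotka} need not decrease, but no coefficient exceeds an earlier one by more than a factor $R$. This is the only property that we use.

\begin{proposition}
\label{prop:zeros}
Let $R\ge1$ and $a_1>0$, and suppose that $0\le a_n\le Ra_k$ whenever $n>k\ge1$. Let $0<x<1$, and let $\zeta\ne x$ be a complex number with $|\zeta|<1$ and $\sum_{n\ge1}a_n\zeta^n=\sum_{n\ge1}a_nx^n$. Then
\[
|\zeta|\ge\frac{1+Rx}{R+x}.
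\]
\end{proposition}

We first isolate a trigonometric inequality. Fix $\theta\in(0,\pi]$ and $x\in(0,1)$. Let $h\ge1$ be the integer with $(h-\frac12)\theta\le\pi<(h+\frac12)\theta$, and put
\[
f_n:=1-\cos n\theta,\qquad
\chi_n:=\begin{cases}0,&n\le h,\\ 1-f_n/2,&n>h,\end{cases}
\qquad
g_n:=\sum_{k\ge0}x^k\chi_{n+1+k}.
\]
Since $f_n-f_{n-1}=2\sin\big((n-\frac12)\theta\big)\sin(\theta/2)$, we have
\begin{equation}
\label{eq:frise}
0=f_0\le f_1\le\cdots\le f_h .
\end{equation}

\begin{lemma}
\label{lem:trig}
For every $N\ge1$,
\[
\sum_{n=1}^Nf_ng_n\le\frac1{1-x^2}\sum_{n=1}^Nf_n .
\]
\end{lemma}

\begin{proof}
In this proof $c=\cos\theta$ and $w=|1-xe^{i\theta}|^2=1-2cx+x^2$. Summing a geometric series gives
\begin{equation}
\label{eq:g0}
g_n\le g_n^0:=\sum_{k\ge0}x^k\,\frac{1+\cos(n+1+k)\theta}{2}
=\frac1{2(1-x)}+\frac{\cos(n+1)\theta-x\cos n\theta}{2w}.
\end{equation}
As $\frac1{1-x^2}=\frac1{2(1-x)}+\frac1{2(1+x)}$, this yields
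\[
2w\Big(\frac1{1-x^2}-g^0_n\Big)=f_{n+1}-xf_n-\frac{2x(c-x)}{1+x}.
\]
Let $s_1=\sum_{n\le N}f_n$ and $s_2=\sum_{n\le N}f_n^2$. From $f_{n+1}+f_{n-1}=2cf_n+2(1-c)$ and $f_0=0$ we get
\[
\sum_{n=1}^Nf_nf_{n+1}=cs_2+(1-c)s_1+\tfrac12f_Nf_{N+1}.
\]
Therefore
\begin{equation}
\label{eq:s1s2}
2w\sum_{n=1}^Nf_n\Big(\frac1{1-x^2}-g_n\Big)\ \ge\ (c-x)\Big(s_2-\frac{2x}{1+x}\,s_1\Big)+(1-c)s_1 .
\end{equation}
There are three cases.

If $c\le x$, use $s_2\le2s_1$. The right side of \eqref{eq:s1s2} is then at least $s_1(1+c)(1-x)/(1+x)\ge0$.

If $c>x$ and $N\ge h$, it suffices to show that $s_2\ge s_1$. Here $\theta<\pi/2$ and $\psi:=(N+\frac12)\theta>\pi$. The Dirichlet kernel gives
\begin{align*}
\theta(s_2-s_1)=\theta\sum_{n=1}^N(\cos^2n\theta-\cos n\theta)
&=\frac\psi2+\frac{\theta\sin2\psi}{4\sin\theta}-\frac{\theta\sin\psi}{2\sin(\theta/2)}\\
&\ge\frac\pi2-\frac\pi8-\frac{\pi}{2\sqrt2}>0 .
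\end{align*}

If $c>x$ and $N<h$, we argue term by term. We have $\cos h\theta\le0$ because $|h\theta-\pi|\le\theta/2$. With \eqref{eq:frise}, this gives $\cos h\theta\le x\cos h\theta\le x\cos(h-1)\theta$. For $n<h$ we then obtain from \eqref{eq:g0} that
\[
g_n=x^{h-1-n}g_{h-1}\le g^0_{h-1}\le\frac1{2(1-x)}\le\frac1{1-x^2}. \qedhere
\]
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:zeros}]
The $a_n$ are bounded, so all series below converge absolutely. Their power series is strictly increasing on $[0,1)$. Hence $y:=|\zeta|\ge x$, and $\zeta$ is not a positive real number. After conjugating if necessary, $\zeta=ye^{i\theta}$ with $\theta\in(0,\pi]$.

Put $b_n=\sum_{k\ge0}a_{n+1+k}x^k$, so that $b_{n-1}=a_n+xb_n$. Dividing $\sum_na_n(\zeta^n-x^n)=0$ by $\zeta-x$ gives $\sum_{n\ge0}b_n\zeta^n=0$. As in the Enestr\"om--Kakeya argument, multiply by $1-e^{i\theta}$ and take real parts. The result is $\sum_{n\ge0}b_ny^n(f_{n+1}-f_n)=0$, that is,
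\begin{equation}
\label{eq:EK}
\sum_{n\ge1}y^nf_n\big(a_n-(y-x)b_n\big)=0 .
\end{equation}
(Inserting $b_n\le Ra_n/(1-x)$ here would give only $y\ge x+(1-x)/R$.) Collecting the coefficient of each $a_j$ turns \eqref{eq:EK} into
\begin{equation}
\label{eq:fF}
\sum_{j\ge1}a_jy^j(f_j-F_j)=0,\qquad
F_j:=\Big(1-\frac xy\Big)\sum_{n=0}^{j-1}\Big(\frac xy\Big)^{j-1-n}f_n .
\end{equation}
Note that $0\le F_j\le\max_{n<j}f_n\le2$. Thus $F_j\le f_j$ for $j\le h$ by \eqref{eq:frise}, and $F_j-f_j\le F_j(1-f_j/2)$ for all $j$. Together these say that
\[
(F_j-f_j)^+\le F_j\chi_j .
\]

Let $u_j=\min_{k\le j}a_k$. This sequence is nonincreasing, and $u_j\le a_j\le Ru_j$. Hence
\[
a_j(f_j-F_j)\ge u_j(f_j-F_j)-(R-1)u_jF_j\chi_j .
\]
Substitute this in \eqref{eq:fF}. Then expand $y^jF_j=(y-x)\sum_{n<j}x^{j-1-n}y^nf_n$, and use $u_j\le u_n$ for $n<j$:
\begin{align*}
\sum_{j\ge1}u_jy^jf_j&\le\sum_{j\ge1}u_jy^jF_j\big(1+(R-1)\chi_j\big)\\
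&\le(y-x)\sum_{n\ge1}u_ny^nf_n\Big(\frac1{1-x}+(R-1)g_n\Big).
\end{align*}
The weights $u_ny^n$ are nonincreasing. By summation by parts and Lemma~\ref{lem:trig}, the inequality persists when $g_n$ is replaced by $1/(1-x^2)$. Since $u_1yf_1>0$, we may cancel the common sum to get
\[
1\le(y-x)\,\frac{R+x}{1-x^2},
\]
which is the assertion.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main} (i)]
As $P$ is substochastic, the sum of the entries of $(P\tr)^{n-1}\alpha$ is nonincreasing in $n$. The coefficients in \eqref{eq:lotka} therefore satisfy $a_n\le Ra_k$ for $n>k$. If $z\neq\kappa$ is an eigenvalue with $|z|>1$, apply Proposition~\ref{prop:zeros} with $x=1/\kappa$ and $\zeta=1/z$. Since the right side of \eqref{eq:rbound} is at least $1$, this proves \eqref{eq:rbound}.

With $\delta=(R-1)/(R+1)$, that bound reads
\[
\frac{r-1}{r+1}\le\delta\,\frac{\kappa-1}{\kappa+1},
\qquad\text{or}\qquad
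\tanh(Hu)\le\delta\tanh u,\quad u=\tfrac12\log\kappa .
\]
If $R=1$ this gives $H=0$. If $R>1$, strict concavity gives $\delta\tanh u<\tanh(\delta u)$, and so $H<\delta$.
\end{proof}

\section{The Backward View and the Diffusion Limit}
\label{sec:back}

From now on, $c$, $C$ and the constants in $O(\cdot)$ and $\asymp$ are deterministic and do not depend on time. We measure the fluctuations of the primitives by the nondecreasing process
\begin{align*}
\cN(t):=1&+\sum_k\sup_{s\le t}|E_k(s)-\alpha_ks|+\sum_k\sup_{s\le t}|S_k(s)-s/m_k|\\
&+\sum_{i,j}\max_{n\le S_i(t)}|\Phi_{i,j}(n)-p_{i,j}n| .
\end{align*}
Under (A1) and (A2),
\begin{equation}
\label{eq:noise}
\|\cN(t)\|_p\le C\sqrt t\quad(t\ge1),
\qquad
B_\nu:=\sup_{t\ge1}t^{-\nu}\cN(t)\in L^p\quad(\nu>\tfrac12).
\end{equation}
To see this, let $V_n$ be the $n$th exogenous arrival time of class $k$. For $s\le t$ we have $|E_k(s)-\alpha_ks|\le1+\max_{n\le\sigma}|n-\alpha_kV_n|$, where $\sigma=E_k(t)+1$ is a stopping time with $\|\sigma\|_{p/2}=O(t)$. A centred random walk with increments in $L^p$, stopped at $\sigma$, has $p$th absolute moment at most $C\,\Expect\sigma^{p/2}$ \cite[Theorem 1.5.1]{Gut}. Doob's inequality extends this to the maximum. The service terms are identical. The routing terms are treated in the same way, since $S_i(t)$ is independent of $\Phi$. The claim about $B_\nu$ follows by summing over dyadic $t$.

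Everything from here to Lemma~\ref{lem:lln} is deterministic, and holds on any path with $B_{2/3}<\infty$. Define
\begin{align}
W(t)&:=t-m\tr D(t)=\cI(t)+\sum_k\big(T_k(t)-m_kS_k(T_k(t))\big),\label{eq:W}\\
U_k(t)&:=\big(A(t)-MD(t)\big)_k\nonumber\\
&\phantom{:}=\big(E_k(t)-\alpha_kt\big)+\sum_i\big(D_{i,k}(t)-p_{i,k}D_i(t)\big)+\alpha_kW(t).\label{eq:U}
\end{align}
If the station is empty at time $s$, then $D(s)=A(s)$. This gives $(I-P\tr)D(s)=\alpha s+O(\cN(s))$, and hence $m\tr D(s)=\rho s+O(\cN(s))$. But $m\tr D(s)\le s+C\cN(s)$ by \eqref{eq:W}. Since $\rho>1$,
\begin{equation}
\label{eq:empty}
\text{the station can be empty at time $s$ only if }s\le C\cN(s).
\end{equation}
In particular $\cI(t)$, $W(t)$ and $U(t)$ are all $O(\cN(t))$, and $\cI(\infty)<\infty$.

Let $\tau(t)$ be the time at which the job in service at time $t$ last joined the line. Put $\tau(t)=t$ if the station is empty. Under FIFO, $A(\tau(t)-)\le D(t)\le A(\tau(t))$. At most $K+1$ jobs join the line at one instant, so
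\begin{equation}
\label{eq:back}
D(t)=MD(\tau(t))+U(\tau(t))+O(1).
\end{equation}
We iterate this identity backwards in time.

Let $v$ be the positive vector with $v\tr M=\kappa v\tr$ and $v\tr d=1$. Put $Y=v\tr D$ and $X=\Pi D$. Since $Ld=0$, we have $LD=LX$, and therefore
\begin{align}
Y(t)&=\kappa Y(\tau(t))+O(\cN(t)),\label{eq:Y}\\
X(t)&=LX(\tau(t))+\Pi U(\tau(t))+O(1),\label{eq:X}\\
D(t)-d\,t&=X(t)-d\,W(t).\label{eq:DX}
\end{align}
The matrices $L$ and $M$ induce the same map on $\mathbb C^K/\mathbb Cd$. So the eigenvalues of $L$ are those of $M$, with $\kappa$ replaced by $0$. Consequently
\begin{equation}
\label{eq:Lpow}
\|L^j\|\le C\kappa^{\gamma j},\qquad j\ge0,
\end{equation}
for every $\gamma>H$, and also for $\gamma=H$ when $L$ is diagonalizable.

Set $Z:=(C_0B_{2/3})^3\ge1$, where the constant $C_0\ge1$ is fixed in the next lemma. For $t\ge Z$, let $t_j=\tau^j(t)$ be the $j$th iterate, and let $J=\min\{j:t_j<Z\}$.

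\begin{lemma}
\label{lem:orbit}
If $C_0$ is large enough, the station is never empty on $[Z,\infty)$. Moreover, for $t\ge Z$ we have $\kappa^J\asymp t/Z$, and for $j<J$,
\[
t_j\asymp\kappa^{-j}t,\qquad
Y(t_j)=\kappa^{-j}Y(t)\Big(1+O\big((Z/t_j)^{1/3}\big)\Big).
\]
\end{lemma}

\begin{proof}
For $s\ge Z$ we have $\cN(s)/s\le C_0^{-1}(Z/s)^{1/3}$. For large $C_0$, the first claim follows from \eqref{eq:empty}, and also $|W(s)|\le s/2$. As $v$ and $m$ are positive, $Y(s)\asymp m\tr D(s)\asymp s$, with constants that do not depend on $C_0$. By \eqref{eq:Y},
\[
\frac{\kappa Y(\tau(s))}{Y(s)}=1+O\big(C_0^{-1}(Z/s)^{1/3}\big).
\]
Fix $C_0$ so large that this ratio lies in $[\kappa^{-1/2},\kappa^{1/2}]$. Then $Y(t_{i+1})\le\kappa^{-1/2}Y(t_i)$ for $i<J$. Thus $J$ is finite, and $t_i\ge c\kappa^{(j-i)/2}t_j$ for $i\le j<J$. Multiplying the ratios gives
\[
\log\frac{\kappa^jY(t_j)}{Y(t)}=O\Big(\sum_{i<j}(Z/t_i)^{1/3}\Big)=O\big((Z/t_{j-1})^{1/3}\big),\qquad 1\le j\le J.
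\]
Since $t_j\le t_{j-1}$, this proves both claims for $j<J$. Finally, $Z\le t_{J-1}\le C\kappa^{-J}t$ and $\kappa^{-J}t\le CY(t_J)\le CY(Z)\le CZ$.
\end{proof}

\begin{lemma}
\label{lem:iterate}
Let $\Psi$ be a vector-valued function and $\Lambda$ a matrix. Suppose that $|\Psi(t)|\le C|D(t)|$, that $\Psi(t)=\Lambda\Psi(\tau(t))+O(\cN(t))$, and that $\|\Lambda^j\|\le C\kappa^{\gamma j}$ for some $\gamma\in(0,1)$. Then, for $t\ge Z$,
\[
|\Psi(t)|\le C\sum_{j<J}\kappa^{\gamma j}\,\cN(C\kappa^{-j}t)+Ct^\gamma Z^{1-\gamma}.
\]
\end{lemma}

\begin{proof}
Iterate the recursion $J$ times and use Lemma~\ref{lem:orbit}. The last term is $\Lambda^J\Psi(t_J)$, where $\|\Lambda^J\|\le C(t/Z)^\gamma$ and $|\Psi(t_J)|\le C|D(Z)|\le CZ$.
\end{proof}

\begin{lemma}
\label{lem:lln}
There are constants $\varepsilon>0$ and $C_1\ge1$ such that $|D(t)-d\,t|\le Ct(Z/t)^\varepsilon$ for $t\ge Z$, and
\[
\Big|\frac{\tau^j(t)}{\kappa^{-j}t}-1\Big|\le C\Big(\frac{Z}{\kappa^{-j}t}\Big)^{\varepsilon}
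\qquad\text{whenever }\kappa^{-j}t\ge C_1Z.
\]
\end{lemma}

\begin{proof}
Take $\max(H,2/3)<\gamma<1$ and $\varepsilon=1-\gamma$. Apply Lemma~\ref{lem:iterate} to $X$, with $\cN(s)\le Z^{1/3}s^{2/3}$ for $s\ge1$. The sum is at most $C\kappa^{(\gamma-2/3)J}Z^{1/3}t^{2/3}\le Ct^\gamma Z^{1-\gamma}$. By \eqref{eq:DX}, this proves the first claim.

It follows that $Y(s)=s\big(1+O((Z/s)^\varepsilon)\big)$ for $s\ge Z$. If $C_1$ is large, then $\kappa^{-j}t\ge C_1Z$ forces $j<J$. The second claim now follows from Lemma~\ref{lem:orbit}.
\end{proof}

\begin{proposition}
\label{prop:moments}
Suppose that \eqref{eq:Lpow} holds for some $\gamma\in(0,1)$ with $\gamma\ne1/2$. Put $\bar\gamma=\max(\gamma,1/2)$ and $p'=2p/3>2$. Then, for $t\ge1$,
\[
\Big\|\sup_{s\le t}|X(s)|\Big\|_{p'}+\sum_{i,j}\big\|D_{i,j}(t)-p_{i,j}d_it\big\|_{p'}\le Ct^{\bar\gamma}.
\]
\end{proposition}

\begin{proof}
For $Z\le s\le t$, use Lemma~\ref{lem:iterate} and $s^\gamma Z^{1-\gamma}\le s^{\bar\gamma}Z^{1-\bar\gamma}$. For $s<Z$, use $|X(s)|\le C(s+\cN(s))$ and $s\le s^{\bar\gamma}Z^{1-\bar\gamma}$. In both cases,
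\[
|X(s)|\le C\sum_{j\ge0:\ \kappa^j\le Ct}\kappa^{\gamma j}\,\cN(C\kappa^{-j}t)+Ct^{\bar\gamma}Z^{1/2}.
\]
By \eqref{eq:noise}, the sum has $L^p$ norm at most $C\sqrt t\sum_{\kappa^j\le Ct}\kappa^{(\gamma-1/2)j}\le Ct^{\bar\gamma}$. Also $Z^{1/2}=(C_0B_{2/3})^{3/2}\in L^{p'}$. The bound for the flows follows from \eqref{eq:DX} and $D_{i,j}(t)=p_{i,j}D_i(t)+O(\cN(t))$.
\end{proof}

\begin{proof}[Proof of the strong law and of Theorem~\ref{thm:main} (ii)]
The strong law follows from Lemma~\ref{lem:lln}, and the variance bound from Proposition~\ref{prop:moments}. If $R\le3$, then $H<1/2$ by (i). Assume now that $H<1/2$, and fix $\gamma\in(H,1/2)$.

By Lemma~\ref{lem:lln}, almost surely and uniformly on compact sets,
\[
D(nt)/n\to d\,t,\qquad T_k(nt)/n\to m_kd_kt,\qquad \tau^j(nt)/n\to\kappa^{-j}t .
\]
The total idle time is finite. The random time change theorem, applied to \eqref{eq:W} and \eqref{eq:U}, shows that $n^{-1/2}(W,U)(nt)$ converges to $(\widehat W,\widehat U)(t)$ of \eqref{eq:WUhat}. This holds jointly with the convergence of $n^{-1/2}(D_{i,j}-p_{i,j}D_i)(nt)$ to $\widehat\Phi_{i,j}(d_it)$.

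For fixed $k$, iterating \eqref{eq:X} gives
\[
\frac{X(nt)}{\sqrt n}=\sum_{j<k}L^j\Pi\,\frac{U(\tau^{j+1}(nt))}{\sqrt n}
+\frac{L^kX(\tau^k(nt))}{\sqrt n}+O\Big(\frac{\kappa^{\gamma k}}{\sqrt n}\Big).
\]
The sum converges weakly to the first $k$ terms of the series in \eqref{eq:limit}. That series converges uniformly on compact sets, because the supremum of its $j$th term has $L^2$ norm $O(\kappa^{(\gamma-1/2)j})$.

Now fix a horizon $t^*$. With probability tending to one, $\tau^k(nt)\le2\kappa^{-k}nt^*$ for all $t\le t^*$. On that event, by Proposition~\ref{prop:moments}, the second term is uniformly bounded by a variable whose $L^2$ norm is at most $C\kappa^{(\gamma-1/2)k}\sqrt{t^*}$ for large $n$. Let $n\to\infty$ and then $k\to\infty$. The FCLT follows from \cite[Theorem 3.2]{Bil} and \eqref{eq:DX}.

Finally, the variables $(D_{i,j}(t)-p_{i,j}d_it)/\sqrt t$, $t\ge1$, are bounded in $L^{p'}$ with $p'>2$. They and their pairwise products are thus uniformly integrable, and the covariances converge.
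\end{proof}

\section{Superlinear Variance}
\label{sec:lower}

To bound the variance from below, we insert a bounded number of extra arrivals in a bounded time window. We show that they displace the flows at time $t$ by a large multiple of $t^H$.

\begin{proof}[Proof of Theorem~\ref{thm:main} (iii)]
Let $z$ be an eigenvalue of $M$ with $|z|=r=\kappa^H$, and let $\ell\ne0$ satisfy $\ell\tr M=z\ell\tr$. If $\ell\tr\alpha$ were zero, $z$ would be an eigenvalue of $P$, contrary to (A3). So there is a class $k$ with $\alpha_k\ell_k\ne0$. By \eqref{eq:back}, the complex-valued process $\Xi=\ell\tr D$ satisfies
\begin{equation}
\label{eq:Xi}
\Xi(t)=z\,\Xi(\tau(t))+\ell\tr U(\tau(t))+O(1).
\end{equation}

\emph{The typical size.} Fix $\nu$ with $1/2<\nu<\min(H,2/3)$. Choose $b$ so that the event $G=\{B_\nu\le b\}$ has probability at least $1/2$. Constants below may depend on $b$. On $G$ we have $Z\le(C_0b)^3$, so Lemma~\ref{lem:iterate} with $\Lambda=z$ and $\gamma=H$ gives
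\begin{equation}
\label{eq:typical}
|\Xi(t)|\le C_2\max(1,t)^H\qquad\text{for all }t\ge0\text{, on }G.
\end{equation}

\emph{A perturbed system.} Fix $H'$ with $\max(H,2/3)<H'<1$. Let $s_0$ be a large number, to be chosen independently of $t$, and put $\Delta=\lceil s_0^{H'}\rceil$. Until $s_0$ is fixed, no constant depends on it. Given $t\ge\kappa^2s_0$, choose the integer $n\ge1$ for which
\[
s_*:=\kappa^{-n-1/2}\,t\in[s_0,\kappa s_0).
\]
Add $\Delta$ exogenous class $k$ arrivals, independently and uniformly on $(s_*,s_*+1]$, and keep all other primitives. Quantities in the new system carry a prime. The two systems agree on $[0,s_*]$.

We work on $G$. Since $\cN'(s)\le\cN(s)+\Delta\mathbf 1\{s>s_*\}$,
\[
Z'\le C_0^3\big(b+\Delta s_0^{-2/3}\big)^3\le Cs_0^{3H'-2}=o(s_0)\qquad(s_0\to\infty).
\]
By Lemma~\ref{lem:lln}, the backward iterates of $t$ in the new system satisfy $t'_j=\kappa^{-j}t\,(1+o(1))$ as $s_0\to\infty$, uniformly in $t$ and in $j\le n+1$. Thus, for large $s_0$,
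\[
t'_1,\ldots,t'_n>s_*+1,\qquad t'_{n+1}<s_*,\qquad Z'<s_* .
\]
By Lemma~\ref{lem:orbit} the new system never idles after $s_*$. Hence $\cI'(\infty)=\cI(s_*)=O(s_*^\nu)$. Writing $e_k$ for the $k$th unit vector, \eqref{eq:W} and \eqref{eq:U} give
\[
U'(s)=\Delta e_k+O(s^\nu),\qquad s\ge s_*+1 .
\]
At time $t'_{n+1}$ the two systems still agree. There $U'=O(s_0^\nu)$, and $\Xi'=O(s_0^H)$ by \eqref{eq:typical}. Iterating \eqref{eq:Xi} $n+1$ times in the new system, we obtain
\[
\Xi'(t)=\Delta\,\ell_k\,\frac{z^n-1}{z-1}+O\Big(\sum_{j\le n}r^j(\kappa^{-j}t)^\nu\Big)+O\big(r^ns_0^H\big).
\]
The sum is $O(r^ns_0^\nu)$ because $\nu<H$. Moreover $|z^n-1|\ge r^n-1\ge cr^n$, and $r^n\asymp(t/s_0)^H$. Hence
\[
|\Xi'(t)|\ge\big(c\,s_0^{H'-H}-C\big)\,t^H .
\]
Fix $s_0$ so large that $|\Xi'(t)|\ge2C_2t^H$ on $G$, for all $t\ge\kappa^2s_0$.

\emph{Change of measure.} Let $\eta$ be the number of exogenous class $k$ arrivals in $(s_*,s_*+1]$. As the input is Poisson, the law of the perturbed primitives has density
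\[
\varrho=\eta(\eta-1)\cdots(\eta-\Delta+1)/\alpha_k^\Delta
\]
with respect to the original law. The number $\Expect\varrho^2$ is finite and does not depend on $t$. By the Cauchy--Schwarz inequality and \eqref{eq:typical},
\[
\Prob\big(|\Xi(t)|\ge2C_2t^H\big)\ge\frac{\Prob(G)^2}{\Expect\varrho^2}\ge\frac1{4\,\Expect\varrho^2},
\qquad
\Prob\big(|\Xi(t)|\le C_2t^H\big)\ge\frac12 .
\]
For any $w$, one of these two events forces $|\ell\tr(D(t)-w)|\ge C_2t^H/2$. This proves the first assertion. For the second, take $w=\Expect D(t)$ and use $D_i=\sum_{j=0}^KD_{i,j}$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main} (iv)]
Take $K=2$ and $m=(1,R)\tr$, with Poisson input to class $1$ only. Class $1$ jobs always move to class $2$. Class $2$ jobs return to class $1$ with probability $p_{2,1}$, and otherwise leave. Given $\kappa>r>1$, choose
\begin{equation}
\label{eq:design}
\alpha_1=\kappa-r,\qquad p_{2,1}=\kappa r-R(\kappa-r).
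\end{equation}
Then
\[
M=\begin{bmatrix}\alpha_1&p_{2,1}+\alpha_1R\\1&0\end{bmatrix}
=\begin{bmatrix}\kappa-r&\kappa r\\1&0\end{bmatrix}
\]
has eigenvalues $\kappa$ and $-r$. If $0\le p_{2,1}<1$, then (A3) holds, and (A4) follows from $\kappa>1$ and \eqref{eq:lotka}.

Set $r=\kappa^{H_0}$. As a function of $\kappa$, the expression for $p_{2,1}$ equals $1$ at $\kappa=1$. Its derivative there is $1+H_0-R(1-H_0)$, which is negative precisely when $H_0<(R-1)/(R+1)$. So $p_{2,1}\in(0,1)$ for $\kappa$ slightly above $1$, and the station has $H=H_0$.

If instead $R$ is free, take $R=\kappa r/(\kappa-r)$, so that $p_{2,1}=0$. The load is then $\kappa-\kappa^{H_0}+\kappa^{1+H_0}$. This takes every value in $(1,\infty)$ as $\kappa$ ranges over $(1,\infty)$.

In either case $L$ has the distinct eigenvalues $0$ and $-r$, so \eqref{eq:Lpow} holds with $\gamma=H_0$. Proposition~\ref{prop:moments} gives the upper bound on the variances. By (iii), $\Var D_1(t)+\Var D_2(t)\ge ct^{2H_0}$ for large $t$. The variables $D_1(t)+RD_2(t)-t$ and $D_{i,j}(t)-p_{i,j}D_i(t)$ have $L^2$ norm $O(\sqrt t)$. The lower bound therefore holds for $D_1$ and $D_2$ separately, and for each flow with $p_{i,j}>0$.
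\end{proof}

In \eqref{eq:design}, $p_{2,1}\uparrow1$ as $r\uparrow(R\kappa+1)/(R+\kappa)$. Hence \eqref{eq:rbound} is best possible for every $R>1$ and $\kappa>1$.

\section{Two Stations}
\label{sec:two}

We show that any diffusion limit of the network in Theorem~\ref{thm:two} would have an unstable mode, antisymmetric in the two streams. That mode could stay of order $\sqrt t$ only by anticipating the future noise.

\begin{proof}[Proof of Theorem~\ref{thm:two}]
Let $D^i_k(t)$ count the stream $i$ jobs that have completed their $k$th visit, $1\le k\le2N$. Let $D^i_0$ be the arrival process of stream $i$. Put $(w_k,\epsilon_k)=(1,1)$ for $k\le N$, and $(w_k,\epsilon_k)=(R,-1)$ for $k>N$. Define $\tau_1$ and $\tau_2$ for the two stations as in Section~\ref{sec:back}. Let $s(i,k)$ be the station of the $k$th visit of stream $i$. Under FIFO,
\begin{equation}
\label{eq:fifo2}
D^i_k(t)=D^i_{k-1}\big(\tau_{s(i,k)}(t)\big)+O(1).
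\end{equation}

Suppose that the scaled processes are tight for some $d$. Their jumps have size $n^{-1/2}$, so all limit points are continuous. By symmetry, both streams have the same rates $d_k$. Put $d_0=\alpha$.

\emph{Rates and idleness.} Let $q=d_1/\alpha$. The case $k=1$ of \eqref{eq:fifo2} shows that the processes $n^{-1/2}(\tau_i(nt)-qnt)$ are also tight, with continuous limit points. The remaining cases give $d_k=\alpha q^k$. The capacity constraint $\sum_kw_kd_k\le1$ and $\rho>1$ force $q<1$.

If station $i$ is empty at time $s$, then $D^i_1(s)=D^i_0(s)$, so
\[
\alpha(1-q)s\le|D^i_1(s)-d_1s|+|D^i_0(s)-\alpha s| .
\]
For any horizon $t^*$, the supremum of such $s\le nt^*$ is therefore $O(\sqrt n)$ in probability. The limit points are continuous and vanish at $0$, so the same inequality improves this to $o(\sqrt n)$. Thus idle time vanishes on the diffusion scale, and $\alpha\sum_kw_kq^k=1$. In particular $q>0$, the value of $q$ is determined by $\rho$, and $q\uparrow1$ as $\rho\downarrow1$.

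\emph{The limit equations.} Pass to a subsequence along which the scaled flows, the scaled $\tau_i$ and the scaled primitives converge jointly. Denote limits by hats, and put $X_k=\widehat D^1_k-\widehat D^2_k$. From \eqref{eq:fifo2},
\begin{equation}
\label{eq:lin1}
X_k(t)=X_{k-1}(qt)+\alpha\,\epsilon_kq^{k-1}\big(\widehat\tau_1(t)-\widehat\tau_2(t)\big),\qquad1\le k\le2N .
\end{equation}
Writing \eqref{eq:W} for each station and subtracting gives
\begin{equation}
\label{eq:lin2}
\sum_{k=1}^{2N}\epsilon_kw_kX_k(t)=V(t).
\end{equation}
Here $V$ is a nondegenerate Brownian motion built from the service processes. It is independent of the Brownian motion $X_0$.

\emph{An unstable mode.} For $z>0$ define
\[
\ell_k=\sum_{j=k}^{2N}\epsilon_jw_jz^{k-1-j},\qquad
F(q,z)=\sum_{k=1}^{2N}\epsilon_kq^{k-1}\ell_k .
\]
Then $\ell_{k+1}=z\ell_k-\epsilon_kw_k$ and $\ell_{2N+1}=0$. By the choice of $N$,
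\[
F(1,1)=\sum_{j=1}^{2N}\epsilon_jw_j\sum_{k\le j}\epsilon_k=\frac{N(N+1)}2-R\,\frac{N(N-1)}2<0 .
\]
Choose $\rho_0>1$ so that $F(q,1/q)<0$ whenever $1<\rho<\rho_0$. As $z\to\infty$, we have $zF(q,z)\to\sum_kw_kq^{k-1}>0$. So we may fix $z>1/q$ with $F(q,z)=0$.

Let $\Xi=\sum_{k=1}^{2N}\ell_kX_k$. Multiply \eqref{eq:lin1} by $\ell_k$ and sum over $k$. The terms in $\widehat\tau_1-\widehat\tau_2$ cancel, and \eqref{eq:lin2} yields
\[
\Xi(t)=z\,\Xi(qt)+\beta(qt),\qquad\beta:=\ell_1X_0-V .
\]
The process $\beta$ is a nondegenerate Brownian motion. For every integer $g\ge1$ it follows that
\begin{equation}
\label{eq:forward}
z^{-g}\,\Xi(q^{-g})=\Xi(1)+\sum_{j=0}^{g-1}z^{-j-1}\beta(q^{-j}).
\end{equation}

\emph{The contradiction.} By hypothesis, the family $\{(D(s)-d\,s)/\sqrt s:s\ge1\}$ is tight. For each $t$, the vector $\widehat D(t)/\sqrt t$ is a weak limit of members of this family. Hence $\{\Xi(t)/\sqrt t:t\ge1\}$ is tight. As $z>q^{-1/2}$, the left side of \eqref{eq:forward} tends to $0$ in probability as $g\to\infty$. Therefore, almost surely,
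\begin{equation}
\label{eq:anticipate}
\sum_{j\ge1}z^{-j-1}\big(\beta(q^{-j})-\beta(1)\big)=-\,\Xi(1)-\frac{\beta(1)}{z-1}.
\end{equation}

By lack of memory, the arrivals after time $n$ and the unused parts of the service processes are Poisson processes, independent of the history up to time $n$. The time allocations have deterministic fluid limits. So the increments of $\beta$ after time $1$ are functions of the Brownian limits of these new processes, and are independent of $(\Xi(1),\beta(1))$. The two sides of \eqref{eq:anticipate} are thus both equal and independent, which makes them constant. But the left side is Gaussian with positive variance.
\end{proof}

\section{Numerical Example}
\label{sec:example}

Consider one FIFO server with Poisson input of rate $1$. Every job makes two visits, with mean service times $1$ and then $R$. The load is $1+R$, and the eigenvalues of $M$ solve $z^2=z+R$. Table~\ref{tab} lists the resulting exponents next to the bound of Theorem~\ref{thm:main}~(i).

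\begin{table}[h]
\centering
\begin{tabular}{c|cccc|c}
$R$&$\kappa$&$r$&$H$&$(R-1)/(R+1)$&variance of the output\\ \hline
$2$&$2$&$1$&$0$&$0.333$&$O(t)$\\
$6$&$3$&$2$&$0.631$&$0.714$&$\asymp t^{1.261\ldots}$\\
$12$&$4$&$3$&$0.792$&$0.846$&$\asymp t^{1.584\ldots}$\\
$20$&$5$&$4$&$0.861$&$0.905$&$\asymp t^{1.722\ldots}$
\end{tabular}
\caption{A FIFO server with two visits per job.}
\label{tab}
\end{table}

The second row, with deterministic service, is the example of Section~\ref{sec:intro}. There $d=(1/3,1/9)\tr$. Two changes that leave the load at $7$ remove the effect. If the long visit comes first, the eigenvalues are $3\pm\sqrt{10}$, so $H=0$ and the variance is $O(t)$. If instead the second visit has priority over the first, the output is $(t-\cI(t))/7+O(1)$. The argument for \eqref{eq:empty} does not use FIFO, and here \eqref{eq:noise} holds for all $p$, so $\cI(\infty)$ has finite variance. The variance of the output is then bounded. Thus the scheduling policy, which has no effect on \eqref{eq:sigma} in the stable networks of \cite{MNS}, changes even the order of growth under overload.

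\section{Conclusion}
\label{sec:conc}

For a single overloaded FIFO station under (A1)--(A4), the ratio of the mean service times guarantees an FCLT and finite asymptotic variance for the flows precisely when it is at most $3$. Above that value, the supremum of the variance exponents is $2(R-1)/(R+1)$. For two FIFO stations, no ratio above $1$ guarantees an FCLT.

Some questions remain. At $H=1/2$ we have shown only that the variance is $O(t^{1+\varepsilon})$ for every $\varepsilon>0$. Our variance lower bounds use Poisson input. Theorem~\ref{thm:two} rules out a diffusion limit around deterministic rates, but it does not describe the actual long-run behaviour of that network. In particular, we do not know whether its throughputs converge.

\end{document}
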